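# Reward Weighting Is Minimax Optimal without Propensities or Reward Models, and the Best Weights Can Be Negative

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommenders are often fine-tuned on logs for which neither the logging probabilities nor a reliable reward model is available. The usual recourse is to imitate the logged items, each weighted by a function of its feedback. We prove that no other way of selecting a policy does substantially better. Under every convex assumption on rewards, noise and coverage that ignores the names of contexts and items, maximizing a reward-weighted hit rate attains the minimax risk within a universal constant, at every sample size. Optimizing also over the policy that the model class is assumed to contain reduces the problem to one signal-to-noise ratio. We determine its asymptotics for standard feedback models. If the noise is Gaussian and the best item is logged with probability at least $p<1/2$, the best accuracy attainable from $n$ samples is $(\frac12+o(1))\log\frac{1-p}{p}\cdot\frac{\log\log n}{\log n}$. Every nonnegative weight, including the exponential, is limited to order $1/\sqrt{\log n}$. Signed weights achieve order $\log\log n/\log n$ under any known additive noise, however heavy its tails.

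## 1 Introduction

A generative recommender is first trained to predict the items that users interacted with, and then fine-tuned to favor the items they liked. Chidambaram et al. (2026) argue that the second stage often faces three handicaps:

- **No reward model.** Feedback is too sparse for a learned reward to be trusted away from the data.
- **No propensities.** The logging policy cannot be queried or estimated well.
- **Noisy, fixed data.** Feedback measures preference imperfectly, and no new feedback can be collected.

Their remedy, Exp-RSFT, weights a logged example with feedback $y$ by $\exp(y/\lambda)$. They bound the suboptimality of the ideal exponentially tilted policy and report that the method outperforms PPO and DPO. This leaves basic questions open. Could another algorithm extract more from the same logs? If weighting is the right approach, which weight is right? What is possible under heavy-tailed noise, which they leave to future work?

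We answer these questions for the model's top recommendation:

- **Optimality of reward weighting.** For a very general family of assumptions, a reward-weighted hit rate is minimax optimal up to a universal constant (Theorem 4.1). The comparison is with every learner that returns a member of the policy class, including learners that first fit rewards, baselines or propensities.

- **A formula for the best weight.** When the goal is to recommend near-optimal items, the best weight maximizes an explicit ratio $\kappa$. The minimax risk for a class of $M$ policies is then of order $\min\{1,\kappa^{-1}\sqrt{(\log M)/n}\}$ (Theorem 4.2).

- **Exact rates and the need for negative weights.** We find the exact exponent of the sample complexity for Gaussian and stable noise (Theorem 4.3). Nonnegative weights need superpolynomially more data in the Gaussian case and fail at every sample size in the heavy-tailed stable case (Theorem 4.4). We also find the accuracy limit of a finite rating scale (Theorem 4.5).

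## 2 Related Literature

**Reward-weighted imitation.** The method goes back at least to Peters and Schaal (2007) and Wang et al. (2018). Liang and Vlassis (2022) and Chidambaram et al. (2026) develop it for recommendation, and Shu et al. (2026) study the policy induced by a given sampler and weight. These works analyze particular weighting schemes. We compare reward weighting with arbitrary learners and optimize over all weights.

**Offline policy learning.** Polynomial guarantees are available with known propensities (Beygelzimer and Langford 2009; Jin et al. 2022) or a realizable reward class (Nguyen-Tang and Arora 2025). We assume neither. Hiding nuisance parameters in contexts that never repeat is a device of Robins and Ritov (1997); see also Wang, Agarwal and Dudík (2017). The choice of outcome scores that resist selection bias is studied in sensitivity analysis (Howard and Pimentel 2021).

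**Duality and approximation.** We build on the optimal tests between convex sets of distributions due to Le Cam (1973) and Birgé (1984), developed further by Goldenshluger, Juditsky and Nemirovski (2015). Describing minimax risk by a modulus follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our step is to show that the tests for all pairs of policies are differences of a single score. Symmetry plays a similar role in Young's (1975) characterization of scoring rules. Our polynomial estimates adapt classical arguments (Szegő 1975; Mhaskar and Saff 1985). Polynomial approximation also produces $\log\log n/\log n$ rates in functional estimation (Cai and Low 2011).

## 3 Background

### 3.1 Problem Setting

Let $\mathcal A$ be a finite catalog with at least two items, and let $\mathcal Y$ be a measurable feedback space. An item may be a whole trajectory, and feedback may be a vector. What happens at one context is described by a *situation* $(P,a^\circ,\ell)$:

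- $P$ is the joint law of the logged item $a$ and its feedback $y$.
- $a^\circ\in\mathcal A$ is the target item.
- $\ell:\mathcal A\to[-1,1]$ is the loss of recommending each item, with $\ell(a^\circ)=0$. An example is the reward difference $r(a^\circ)-r(a)$.

An *environment* consists of a finite context set $\mathcal S$ of any size, a distribution $d_0$ on $\mathcal S$, and a situation at each context. A policy is a map $\pi:\mathcal S\to\mathcal A$, such as the top recommendation of a generative model. Its loss is $L(\pi)=\mathbb E_{s\sim d_0}\,\ell_s(\pi(s))$. The target items define the target policy $\pi^\circ$.

The learner receives a class $\Pi\ni\pi^\circ$ of at most $M$ policies, where $M\ge2$, and $n$ independent samples $(s_i,a_i,y_i)$. It may be randomized, and it is *proper* if it returns a member of $\Pi$. Throughout,
$$h=\frac{\log M}{n}.$$

We next formalize the absence of a reward model and of propensities. The *type* of a situation is its equivalence class under relabeling of the items.

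**Assumption 3.1 (Promise).** Apart from $\pi^\circ\in\Pi$, the learner knows only that the distribution of the type at $s\sim d_0$ belongs to a given nonempty convex set $\mathfrak P$ of finitely supported distributions. We call $\mathfrak P$ the *promise*. All feedback laws have densities with respect to one $\sigma$-finite measure.

A promise can impose conditions at every context, such as a coverage bound, a noise model or a reward gap. It can also impose conditions on average, such as a bound on the expected logarithmic coverage cost, or on the fraction of contexts where the target is suboptimal. Feedback may be biased or confounded. A promise cannot tie rewards or propensities to the features of a context or item, which is what a reward model or propensity model would do.

The *risk* of a learner is the supremum of $\mathbb E L(\hat\pi)$ over all environments obeying the promise and all classes $\Pi$ as above.

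### 3.2 Reward-Weighted Policy Optimization

> **Algorithm 1: Reward-weighted imitation**
>
> **Input:** logs $(s_i,a_i,y_i)_{i\le n}$, class $\Pi$, weight $w:\mathcal Y\to\mathbb R$.
>
> **Output:** a uniformly random maximizer over $\pi\in\Pi$ of $\sum_{i=1}^n w(y_i)\,\mathbf 1\{\pi(s_i)=a_i\}$.

Exp-RSFT takes $w(y)=e^{y/\lambda}$ and replaces the indicator by a log-likelihood. With logging policy $\pi_\beta$, its population solution is proportional to $\pi_\beta(a\mid s)\,\mathbb E[w(y)\mid s,a]$. The mode of that distribution is the unconstrained population solution of Algorithm 1. Selecting a checkpoint by its top-one hit rate on highly rated items is also an instance of Algorithm 1, with a threshold weight.

## 4 Theoretical Analysis

We first fix the promise and find the best learner. We then find the best target, and finally solve concrete noise models. All proofs are in Appendix A.

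An environment and a policy $\pi$ define two measures on $\mathcal Y$:
$$\nu^+(dy)=\Pr\big(a=\pi^\circ(s)\ne\pi(s),\ y\in dy\big),\qquad \nu^-(dy)=\Pr\big(a=\pi(s)\ne\pi^\circ(s),\ y\in dy\big).$$
They record the feedback on logged items that side with the target and with $\pi$, respectively. Let $\mathcal C$ be the set of all triples $(\nu^+,\nu^-,L(\pi))$ that arise under the promise. Identifying measures with their densities, define
$$D(\nu^+,\nu^-)=\int\frac{(\nu^+-\nu^-)^2}{\nu^++\nu^-},\qquad \omega(h)=\sup\big\{L:\ (\nu^+,\nu^-,L)\in\mathcal C,\ D(\nu^+,\nu^-)\le h\big\}.$$
Thus $\omega(h)$ is the largest loss of a policy whose record in the logs is within $h$ of the target's.

**Theorem 4.1 (Universality of Reward Weighting).** *For every promise, every $n\ge1$ and every $M\ge2$:*

*(a) There is a weight $w:\mathcal Y\to[-1,1]$, depending only on the promise and on $h$, for which Algorithm 1 has risk at most $5\,\omega(h)$.*

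*(b) Every proper learner has risk at least $\omega(h)/40$. The same holds for improper learners if, in each allowed situation, all non-target items have the same nonnegative loss.*

The constants do not depend on the catalog, the coverage or the noise. In this regime, no combination of fitted rewards, advantages, estimated propensities and pessimism selects a policy from $\Pi$ with a better worst-case loss, beyond a constant factor. Designing the algorithm reduces to choosing one function of the feedback.

### The best target

Theorem 4.1 takes the target as given. One might hope to gain by assuming that the class contains a different good policy, such as the optimal policy, a pessimistic one, or the mode of a regularized one. We now optimize over this choice.

A *feedback model* is a set of item states $z$, each with a reward $r(z)\in[0,1]$ and a feedback law $P_z$. Different states may share a reward, so the noise may be unknown and item-dependent. A *profile* consists of a logging distribution $\pi_\beta$ on $\mathcal A$ and a state $z_a$ for each item.

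Fix $p\in(0,1/2)$ and an accuracy $\Delta>0$, and assume that some two rewards differ by more than $\Delta$. A profile is *covered* if some reward-maximizing item has logging probability at least $p$. We use the loss
$$\ell(a)=\mathbf 1\{r(z_a)<\max_b r(z_b)-\Delta\}.$$
A policy's expected suboptimality is then at most $\Delta+L(\pi)$.

A *target rule* assigns to every covered profile a nonempty set of items that have zero loss and positive logging probability. It must commute with relabeling of the items. Its promise says that every context has a covered profile and a target from the assigned set.

For a weight $w$, define
$$f_w(z)=\int w\,dP_z,\qquad \|w\|^2=\sup_z\int w^2\,dP_z,$$
$$m(w)=\inf_{r(z)-r(z')>\Delta}\big[p\,f_w(z)-(1-p)f_w(z')\big].$$
The margin $m(w)$ is the amount by which a rarely logged good item outscores a frequently logged bad one. Put
$$\kappa=\sup\Big\{\frac{\max\{m(w),0\}}{\|w\|}:\ 0<\|w\|<\infty,\ f_w\ge0\Big\}.$$
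Only the *expected* weight $f_w$ is required to be nonnegative.

**Theorem 4.2 (Best Target and Best Weight).** *For every feedback model:*

*(a) Under every target rule, every learner, proper or not, has risk at least $\frac1{200}\min\{1,\sqrt h/\kappa\}$. If $\kappa=0$, the minimum is read as $1$.*

*(b) Suppose $f_w\ge0$, $m(w)>0$ and $\|w\|<\infty$. Then the items of positive logging probability that maximize $\pi_\beta(a)f_w(z_a)$ form a target rule. Under this rule, Algorithm 1 with $w$ clipped at $\pm\|w\|/\sqrt h$ has risk at most $\frac52\sqrt h\,\|w\|/m(w)$.*

Hence order $(\log M)/(\kappa\varepsilon)^2$ samples are necessary and sufficient for small risk $\varepsilon$. For example, take clicks $y\sim\mathrm{Bernoulli}(r)$ with $r\in[0,1]$. Here $f_w$ is affine in $r$, and $\kappa=\max\{p-(1-p)(1-\Delta),0\}$, attained by $w(y)=y$. Training on the clicked items is optimal in this case.

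### Noise models

From now on the state of an item is its reward $r\in[0,1]$. Write
$$\Gamma=\frac{1-p}{p},\qquad B=\frac{\log\Gamma}{\Delta}.$$
The *gap promise* says that every profile is covered, one item beats all others by more than $\Delta$, and that item is the target. Under this promise $\Pi$ contains the optimal policy.

Fix $M\ge2$ and $\varepsilon\in(0,1/100]$. Let $n_{\rm gap}(\Delta)$ be the least sample size at which some learner has risk at most $\varepsilon$ under the gap promise. Let $n_{\rm all}(\Delta)$ be the least sample size at which some target rule and learner achieve this with no gap assumption. The gap promise is contained in the promise of every target rule, so $n_{\rm gap}\le n_{\rm all}$.

**Theorem 4.3 (Sample Complexity under Additive Noise).** *Let $y=r+\xi$, where $\xi$ has a fixed known law. Fix $p$ and let $\Delta\to0$.*

*(a) For every law of $\xi$,*
$$\log n_{\rm all}(\Delta)\le(1+o(1))\,\frac{\log\Gamma}{\Delta}\log\frac1\Delta .$$

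*(b) If $\mathbb Ee^{it\xi}=e^{-|\sigma t|^\alpha/2}$ with $\sigma>0$ and $1<\alpha\le2$, then both $\log n_{\rm gap}(\Delta)$ and $\log n_{\rm all}(\Delta)$ equal*
$$\Big(1-\frac1\alpha+o(1)\Big)\frac{\log\Gamma}{\Delta}\log\frac1\Delta .$$

*Algorithm 1 attains the upper bounds.*

The case $\alpha=2$ is Gaussian noise of variance $\sigma^2$. Inverting (b), the best accuracy attainable from $n$ samples is
$$\Delta_n=\Big(1-\frac1\alpha+o(1)\Big)\log\Gamma\cdot\frac{\log\log n}{\log n}.$$
Part (a) requires no moments at all. The weights that achieve these rates are clipped trigonometric polynomials, and they must take negative values.

**Theorem 4.4 (Limits of Nonnegative Weights).** *Run Algorithm 1 with any $w\ge0$ under the gap promise. For Gaussian noise, its risk is at least*
$$\tfrac12\big(1-n\sqrt\Gamma\,e^{-\sigma^2B^2/2}\big).$$
*For stable noise with $1<\alpha<2$, there is $\Delta_0>0$ such that its risk is at least $1/2$ for every $n$ and every $\Delta<\Delta_0$.*

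Under Gaussian noise, nonnegative weights therefore need $\log n\ge\sigma^2B^2/2-O(1)$, whereas the optimum is about $\frac12B\log B$. Among nonnegative weights the exponential is nearly best. Taking $\lambda=1/(B+1)$ in Theorem 4.2(b) gives $\log n\le\sigma^2B^2+O(B)$, which is within a factor $\sqrt2+o(1)$ in accuracy. No choice of temperature reaches the optimal rate.

A finite rating scale imposes a limit that no amount of data removes.

**Theorem 4.5 (Resolution of a Rating Scale).** *Let $y\sim\mathrm{Binomial}(d,r)$. Fix $p$ and $\eta\in(0,1)$, and let $d$ be sufficiently large. At $\Delta=(1+\eta)\frac{\log\Gamma}{2d}$ we have $\kappa>0$, so the risk can be driven to zero. At $\Delta=(1-\eta)\frac{\log\Gamma}{2d}$, every learner has risk at least $1/80$ under the gap promise, for every $n$.*

## 5 Conclusions and Limitations

When the policy class is the only source of generalization, reward-weighted imitation is minimax optimal up to a universal constant. For recommending near-optimal items, the best weight maximizes a signal-to-noise ratio. Under Gaussian or heavy-tailed stable noise, optimal accuracy requires negative weights.

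The results have four main limitations. First, they are worst-case statements, and the hard environments have contexts that almost never repeat. Repeated contexts or a trustworthy reward model fall outside the lower bounds. Second, they concern top recommendations and the hit-rate objective. We make no claim about computation or the log-likelihood surrogate, and a class known to contain exact action probabilities can carry more information than ours. Third, the weights in Theorem 4.3 use the exact noise law. Uncertainty about that law is covered by Theorem 4.2 but may reduce $\kappa$. Fourth, Theorems 4.3 and 4.5 are asymptotic, and we have not tested signed weights empirically.

## A Proofs

For a triple $(\nu^+,\nu^-,L)\in\mathcal C$ and a weight $w$, write
$$G_w=2\int w\,(\nu^+-\nu^-)-\int w^2\,(\nu^++\nu^-).$$
At each $y$, the integrand is a concave quadratic in $w(y)$, maximized at $(\nu^+-\nu^-)/(\nu^++\nu^-)\in[-1,1]$. Therefore
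$$\max_{|w|\le1}G_w=D(\nu^+,\nu^-),\qquad\text{and clipping $w$ to $[-1,1]$ never decreases }G_w. \tag{A1}$$

We use two published facts.

- **Minimax theorem** (Fan 1953). Let $X$ be compact and convex, and let $Y$ be convex. If $\Phi:X\times Y\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_Y\Phi=\inf_Y\max_X\Phi$.
- **Stable densities** (Zolotarev 1986). A symmetric stable law of index $\alpha<2$ has a smooth positive density $g$ with $g(y)\sim c|y|^{-1-\alpha}$ as $|y|\to\infty$, for some $c>0$.

### A.1 Proof of Theorem 4.1

The set $\mathcal C$ is convex, because two environments can be mixed on disjoint context sets and the promise is convex. It contains $(0,0,0)$, by taking $\pi=\pi^\circ$. So any triple can be multiplied by $t\in[0,1]$, which multiplies both $D$ and $L$ by $t$.

If $\omega(h)=0$, this scaling shows that no policy has positive loss, and the theorem is immediate. Assume $\omega:=\omega(h)>0$.

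**Step 1 (a weight from duality).** Every triple satisfies $D\ge h(L/\omega-1)$. Indeed, if $D\le h$, then $L\le\omega$ and the right side is nonpositive. If $D>h$, scaling by $h/D$ gives $Lh/D\le\omega$.

Consider $\Phi=G_w-h(L/\omega-1)$ for $w$ in the unit ball of $L^\infty$, which is weak\* compact. The function $\Phi$ is affine in the triple and concave in $w$. It is weak\* upper semicontinuous in $w$, because
$$\int w^2(\nu^++\nu^-)=\sup_{|v|\le1}\int(2wv-v^2)(\nu^++\nu^-)$$
is a supremum of weak\* continuous functions. By (A1), $\max_w\Phi\ge0$ for each triple. The minimax theorem gives a single $w$ with $|w|\le1$ such that
$$G_w\ge h\,(L/\omega-1)\qquad\text{for every triple in }\mathcal C. \tag{A2}$$

**Step 2 (the algorithm).** Take any weight with $|w|\le1$. Fix an environment, and write $G_w(\pi)$ for the value at the triple of $\pi\in\Pi$. The variable
$$Z=w(y)\big(\mathbf 1\{a=\pi^\circ(s)\}-\mathbf 1\{a=\pi(s)\}\big)$$
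satisfies $|Z|\le1$ and $2\mathbb EZ-\mathbb EZ^2=G_w(\pi)$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb Ee^{-Z/2}\le1-G_w(\pi)/4\le e^{-G_w(\pi)/4}.$$
Algorithm 1 can return $\pi$ only if $\sum_iZ_i\le0$. By Markov's inequality, $\Pr(\hat\pi=\pi)\le e^{-nG_w(\pi)/4}$. Summing over $\Pi$ gives $\mathbb Ee^{nG_w(\hat\pi)/4}\le M$, and Jensen's inequality gives
$$\mathbb E\,G_w(\hat\pi)\le4h. \tag{A3}$$
Combining (A2) and (A3) proves part (a).

**Step 3 (hard environments).** We use a hypercube of environments, as in Assouad (1983). By scaling, there are triples with $D\le h/8$ and $L>0$ arbitrarily close to $\omega/8$. Take an environment and a policy $\pi$ realizing one of them. Let $N=\lfloor\log_2M\rfloor$, let $J>n$ be an integer, and draw $v$ uniformly from $\{1,2\}^N$.

Keep the contexts where $\pi=\pi^\circ$ unchanged. Modify the others as follows.

1. Relabel the items in each context so that $\pi^\circ$ chooses item 1 and $\pi$ chooses item 2.
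2. Replace each context by $NJ$ copies that share its probability equally. Put $J$ copies in each of $N$ cells.
3. Exchange items 1 and 2 throughout every cell $j$ with $v_j=2$.
4. Permute the names of the contexts within each cell uniformly at random.

These operations preserve the distribution of types, so the promise still holds. The new target policy $\pi_v$ equals $v_j$ on cell $j$ and equals the old target outside the cells. Let $\Pi=\{\pi_v:v\in\{1,2\}^N\}$. This class has at most $M$ members and does not depend on the permutations.

**Step 4 (testing).** Draw the $n$ logged contexts and one independent test context. Except with probability at most $(n+1)^2/J$, no copy is drawn twice. In that case, given their cells, the names drawn are uniformly random distinct names, independent of everything else. Up to an error that vanishes as $J\to\infty$, we may therefore replace each name by its cell and regard the names as part of the learner's randomization.

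Changing $v_j$ alters the law of one such observation only by exchanging the measures $\nu^+/N$ and $\nu^-/N$ on items 1 and 2 in cell $j$. The Hellinger affinity of the two laws is
$$1-\frac1N\int\big(\sqrt{\nu^+}-\sqrt{\nu^-}\big)^2\ge1-\frac DN .$$
Since $\log M\le2N\log2$, the affinity for $n$ observations is at least $1-nh/(8N)\ge1-(\log2)/4>0.82$. The total variation distance is thus at most $\sqrt{1-0.82^2}<0.6$. Consequently, given that the test context lies in cell $j$, the recommended item differs from $v_j$ with probability at least $1/5$.

Given its cell, the original context that the test context copies is independent of $v$ and of the learner's choice. A proper learner that misses $v_j$ chooses the other item of $\{1,2\}$. Each cell therefore contributes at least $L/(5N)$ to its expected loss, and the remaining contexts contribute zero. If all non-target items have the same nonnegative loss, the same lower bounds hold for any learner.

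Letting $J\to\infty$ and $L\to\omega/8$ proves part (b). ∎

### A.2 Proof of Theorem 4.2

**Step 1 (upper bound).** Take a covered profile with an optimal item $a^*$ satisfying $\pi_\beta(a^*)\ge p$. An item $b$ of loss 1 has $\pi_\beta(b)\le1-p$. Since $f_w\ge0$,
$$\pi_\beta(a^*)f_w(z_{a^*})-\pi_\beta(b)f_w(z_b)\ge m(w)>0.$$
So the maximizers have loss zero and form a target rule. Their score is nonnegative, hence at least that of any unlogged item. For each target $a^\circ$ and every item $b$, it follows that
$$\pi_\beta(a^\circ)f_w(z_{a^\circ})-\pi_\beta(b)f_w(z_b)\ge m(w)\,\ell(b).$$
Averaging over contexts gives $\int w(\nu^+-\nu^-)\ge m(w)L$. Also $\int w^2(\nu^++\nu^-)\le\|w\|^2$.

Let $\tilde w$ be $\sqrt h\,w/\|w\|$ clipped to $[-1,1]$. By (A1),
$$G_{\tilde w}\ge2\sqrt h\,\frac{m(w)}{\|w\|}\,L-h.$$
Rescaling a weight does not change Algorithm 1, so (A3) proves part (b). This step needs no common dominating measure, since densities can be taken with respect to $\nu^++\nu^-$.

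**Step 2 (situations that every rule allows).** Consider three kinds of covered profiles, in which only items 1 and 2 can be logged.

1. Item 1 has state $z$, all others have state $z'$, and $r(z)-r(z')>\Delta$. The logging probabilities are $(p,1-p)$.
2. All items have state $z$, and the logging probabilities are $(\frac12,\frac12)$.
3. All items have state $z$, and the logging probabilities are $(1,0)$.

Every target rule allows item 1 in each case. In the first it is the only item of loss zero, and in the third it is the only logged item. In the second, the assigned set is a nonempty subset of $\{1,2\}$ invariant under exchanging the two items.

Restrict the promise to these types, and let $\omega=\omega(h)>0$ be the modulus of the restricted promise. In each type all non-target items have the same nonnegative loss. By Theorem 4.1(b), every learner has risk at least $\omega/40$.

**Step 3 (bounding the modulus).** Suppose $h\le1$, and take $w$ from (A2) for the restricted promise. A single context with $\pi=2$ gives the triples
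$$(pP_z,(1-p)P_{z'},1),\qquad(P_z/2,P_z/2,0),\qquad(P_z,0,0).$$
Applied to these in turn, (A2) yields
$$m(w)\ge\frac h{2\omega}-\frac h2,\qquad\|w\|^2\le h,\qquad f_w\ge-\frac h2 .$$
The weight $w'=w+h/2$ therefore satisfies $f_{w'}\ge0$, $\|w'\|\le\frac32\sqrt h$ and $m(w')\ge h/(2\omega)-h$. From $m(w')\le\kappa\|w'\|$ we obtain
$$\frac1\omega\le2+\frac{3\kappa}{\sqrt h},\qquad\text{so}\qquad\omega\ge\frac15\min\Big\{1,\frac{\sqrt h}{\kappa}\Big\}.$$
For $h>1$, use $\omega(h)\ge\omega(1)$ and $\kappa\le1$. This proves part (a). ∎

### A.3 Polynomials That Grow Exponentially

**Lemma A.1.**

*(a) For all large $d$, there is a polynomial $q$ of degree at most $d$ with $q\ge1$ and $q'\ge b_dq$ on $[0,1]$, where $b_d/d\to2$.*

*(b) Let $\Delta<1/2$. Suppose a polynomial $Q$ of degree at most $k$ is positive on $[\Delta,1]$, and $Q(u)\ge\Gamma Q(v)$ whenever $u,v\in[\Delta,1]$ and $u-v\ge\Delta$. Then*
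$$k\ge\tfrac B2\big(1-2\Delta-\sqrt{2\Delta}\big).$$

*Proof of (a).* The Laguerre polynomials $\mathsf L_i$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$ and satisfy
$$t\,\mathsf L_i=-(i+1)\mathsf L_{i+1}+(2i+1)\mathsf L_i-i\,\mathsf L_{i-1}.$$
Let $j=\lceil d/2\rceil$, $l=\lceil\sqrt j\rceil$ and $S=\sum_{i=j-l}^{j-1}(-1)^i\mathsf L_i$. Then $\int_0^\infty S^2e^{-t}dt=l$, and
$$\int_0^\infty tS^2e^{-t}dt=\sum_{i=j-l}^{j-1}(2i+1)+2\sum_{i=j-l}^{j-2}(i+1)>4(l-1)(j-l).$$
Set $b=b_d=4(1-1/l)(j-l)$. Then $b/d\to2$ and $\int_0^\infty(t-b)S^2e^{-t}dt>0$. Define
$$q(r)=e^{br}\int_r^\infty(t-1)S(bt)^2e^{-bt}\,dt .$$
This is a polynomial of degree $2j-1\le d$, and $q(0)>0$ by the preceding inequality. On $[0,1]$ we have $q'-bq=(1-r)S(br)^2\ge0$, so $q(r)\ge q(0)e^{br}$. Dividing by $q(0)$ proves (a).

*Proof of (b).* For $v\in[\Delta,1-\Delta]$, split $[v,1]$ into $\lfloor(1-v)/\Delta\rfloor$ equal steps. Applying the hypothesis at each step gives
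$$Q(v)e^{-Bv}\le\Gamma\,Q(1)e^{-B}. \tag{A4}$$
Let $c=1-2\Delta$ and consider the entire function
$$F(\zeta)=\zeta^k\,Q\Big(\frac12+\frac c4\big(\zeta+\zeta^{-1}\big)\Big)\,e^{-B(1+c\zeta)/2}.$$
On the unit circle, $|F(\zeta)|=Q(v)e^{-Bv}$ with $v=(1+c\operatorname{Re}\zeta)/2\in[\Delta,1-\Delta]$. Choose $t>0$ with $\cosh t=1/c$. Then
$$F(e^{-t})=Q(1)e^{-B}\exp\Big(\frac{Bc}2\sinh t-kt\Big).$$
The maximum principle and (A4) give $\frac{Bc}2\sinh t-kt\le\log\Gamma=B\Delta$. Since $\sinh t\ge t$ and $t\ge\tanh t=\sqrt{1-c^2}\ge\sqrt{2\Delta}$, the claim follows. ∎

We also use the following observation. If $f_w>0$ and $(\log f_w)'\ge B+1$ on $[0,1]$, then $f_w(u)\ge\Gamma e^\Delta f_w(v)$ whenever $u-v>\Delta$. Hence
$$m(w)\ge(1-p)(e^\Delta-1)f_w(0)\ge\tfrac\Delta2f_w(0). \tag{A5}$$

### A.4 Proof of Theorem 4.3

Constants below may depend on $p$, $M$, $\varepsilon$, the noise law and an auxiliary $\eta\in(0,1)$, but not on $\Delta$.

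**Step 1 (construction of the weight).** By Lemma A.1(a), fix $q$, $d$ and $b=b_d\ge(2-\eta)d$. Let $j=\lceil(1+\eta)B/b\rceil$ and $k=jd$, so that
$$k\le\frac{1+\eta}{2-\eta}B+d.$$
For a frequency $\vartheta\in(0,1]$ that will tend to zero with $\Delta$, put
$$f(r)=q\Big(\frac{\sin\vartheta r}{\vartheta}\Big)^{j}.$$
On $[0,1]$ we have $f\ge1$ and $(\log f)'\ge jb\cos\vartheta\ge B+1$, once $\Delta$ is small.

The function $f$ is a trigonometric polynomial $\sum_{|l|\le k}c_le^{il\vartheta r}$, with $|c_l|\le\sup_{\mathbb R}|f|\le C^j\vartheta^{-k}$. Let $\chi(t)=\mathbb Ee^{it\xi}$, and define
$$w(y)=\sum_{|l|\le k}\frac{c_l}{\chi(l\vartheta)}\,e^{il\vartheta y}.$$
Provided $\chi$ has no zero on $[-k\vartheta,k\vartheta]$, this weight is real and satisfies $f_w=f$. By (A5), $m(w)\ge\Delta/2$. Moreover,
$$\|w\|\le\frac{(2k+1)\,C^j\,\vartheta^{-k}}{\min_{|t|\le k\vartheta}|\chi(t)|}.$$

**Step 2 (upper bounds).** Theorem 4.2(b) gives $\log n_{\rm all}\le2\log(\|w\|/m(w))+O(1)$.

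For arbitrary noise, choose $t_0>0$ with $|\chi|\ge1/2$ on $[-t_0,t_0]$, and take $\vartheta=t_0/k$. Then $\log\|w\|\le k\log k+O(k)$.

For stable noise, take $\vartheta=k^{1/\alpha-1}$. Then $|\chi(t)|\ge e^{-\sigma^\alpha k/2}$ for $|t|\le k\vartheta$, so $\log\|w\|\le(1-1/\alpha)k\log k+O(k)$.

Since $\log k\sim\log(1/\Delta)$, letting $\Delta\to0$ and then $\eta\to0$ proves both upper bounds.

**Step 3 (any learner yields a separating weight).** Now let the noise be stable with density $g$. Suppose some learner has risk at most $1/100$ under the gap promise. Theorem 4.1(b) gives $\omega(h)\le1/2$. By (A2), there is a weight with $|w|\le1$ and $G_w\ge h$ on every triple of loss 1.

Write $f=f_w$, $V=\inf_{r\in[0,1]}\mathbb E\,w(r+\xi)^2$ and $\rho=(h+V)/2$. Use the profiles in which item 1 has reward $u$ and all others have reward $v$, with logging probabilities $(p,1-p)$ and $(1,0)$. They give
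$$pf(u)-(1-p)f(v)\ge\rho\quad(u-v\ge\Delta),\qquad f(u)\ge\rho\quad(u\ge\Delta). \tag{A6}$$
The boundary cases follow from the continuity of $f$.

Set $k=\lfloor\frac B2(1-2\Delta-\sqrt{2\Delta})\rfloor$. By (A6), any polynomial at uniform distance less than $\rho$ from $f$ on $[0,1]$ satisfies the hypotheses of Lemma A.1(b), so its degree is at least $k$. The Taylor polynomial of $f$ of degree $k-1$ must therefore have error at least $\rho$. Using $f^{(k)}(r)=(-1)^k\int w(y)g^{(k)}(y-r)\,dy$ and Cauchy–Schwarz,
$$\rho\le\frac{\sup_{[0,1]}|f^{(k)}|}{k!}\le\frac{\|w\|\sqrt{I_k}}{k!},\qquad I_k:=\int\frac{(g^{(k)})^2}{g}. \tag{A7}$$

**Step 4 (two estimates on the noise).** First,
$$I_k\le C^kk^{2k/\alpha}. \tag{A8}$$
For $\alpha=2$, orthogonality of the Hermite polynomials gives $I_k=k!/\sigma^{2k}$. For $\alpha<2$, the tail formula gives $1/g(y)\le C(1+y^4)$. Plancherel's theorem then gives, for $k\ge2$,
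$$I_k\le C\int\Big(|t^k\chi(t)|^2+|(t^k\chi(t))''|^2\Big)dt\le C'k^4\int\big(|t|^{2k-4}+|t|^{2k+4}\big)e^{-|\sigma t|^\alpha}dt .$$
Stirling's formula yields (A8).

Second, the likelihood ratio $g(y-r)/g(y-u)$ has every moment bounded under $y=u+\xi$, uniformly in $r,u\in[0,1]$. Indeed, it is lognormal for $\alpha=2$ and bounded for $\alpha<2$. Hölder's inequality and $|w|\le1$ give
$$\mathbb E\,w(r+\xi)^2\le C\big(\mathbb E\,w(u+\xi)^2\big)^{1-\eta}.$$
Thus $\|w\|^2\le CV^{1-\eta}\le C(2\rho)^{1-\eta}$.

**Step 5 (lower bound).** Squaring (A7) and inserting these estimates gives
$$\rho^{1+\eta}\le C^kk^{-2(1-1/\alpha)k}.$$
Since $h\le2\rho$,
$$\log n\ge\frac{2(1-1/\alpha)\,k\log k-O(k)}{1+\eta}.$$
Here $k\sim B/2$ and $\eta$ is arbitrary. This proves the lower bound on $n_{\rm gap}$, and hence on $n_{\rm all}$. ∎

### A.5 Proof of Theorem 4.4

**Step 1 (a comparison with fair signs).** Use one context. Item 1 has reward $u\in(\Delta,1]$ and logging probability $p$. All other items have reward 0, and item 2 has logging probability $1-p$. Let $\Pi$ consist of items 1 and 2, and let $g$ be the noise density.

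Call $y$ *uninformative* if $p\,g(y-u)\le(1-p)g(y)$. Condition on $y_1,\dots,y_n$ and suppose all of them are uninformative. The logged items are then independent, and each equals 2 with probability at least $1/2$. Since $w\ge0$, the score of item 2 minus that of item 1 stochastically dominates $\sum_i\pm w(y_i)$ with independent fair signs. Algorithm 1 therefore returns item 2 with conditional probability at least $1/2$.

**Step 2 (the two noise laws).** For Gaussian noise, let $b=(\log\Gamma)/u$. Feedback is uninformative exactly when $y\le\sigma^2b+u/2$. One sample violates this with probability at most
$$\Pr(\xi>\sigma^2b-u/2)\le e^{\sigma^2b^2/2-b(\sigma^2b-u/2)}=\sqrt\Gamma\,e^{-\sigma^2b^2/2}.$$
A union bound and the limit $u\downarrow\Delta$ prove the first claim.

For $\alpha<2$, positivity, continuity and the tail formula imply $\sup_yg(y-u)/g(y)\to1$ as $u\to0$. Since $\Gamma>1$, every $y$ is uninformative once $u$ is small. This proves the second claim. ∎

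For the comparison following the theorem, take $w(y)=e^{by}$ with $b=B+1$. Then $\|w\|=e^{b+\sigma^2b^2}$, and (A5) gives $m(w)\ge\frac\Delta2e^{\sigma^2b^2/2}$. Hence $2\log(\|w\|/m(w))\le\sigma^2B^2+O(B)$.

### A.6 Proof of Theorem 4.5

The Bernstein polynomials form a basis, so the functions $f_w$ are exactly the polynomials of degree at most $d$.

At $\Delta=(1+\eta)\frac{\log\Gamma}{2d}$, we have $B=2d/(1+\eta)$, so $b_d\ge B+1$ for large $d$. Choose $w$ with $f_w=q$ from Lemma A.1(a). By (A5), $\kappa>0$, and Theorem 4.2(b) shows that the risk tends to zero as $n\to\infty$.

At $\Delta=(1-\eta)\frac{\log\Gamma}{2d}$, suppose that the gap promise has $\omega(h)\le1/2$ for some $h>0$. As in Step 3 of Appendix A.4, some $f_w$ then satisfies (A6) with $\rho>0$. Lemma A.1(b) gives
$$d\ge\frac d{1-\eta}\big(1-2\Delta-\sqrt{2\Delta}\big),$$
which is false for large $d$. Thus $\omega(h)>1/2$ for every $h>0$, and Theorem 4.1(b) gives risk at least $1/80$. ∎
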